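# A SHORT PROOF OF PARAMETER CONSISTENCY FOR REPLAY-FREE POLICY EVALUATION IN MEAN-FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy in a large finite-horizon game can be evaluated while the population evolves, using either one eligibility trace per agent or one per state. Anonymous (2026) introduced these two methods as Private Population Dutch Trace and DoubleSWEET. Their main theorem states that, with $N$ agents, both critics are within $\mathcal O(N^{-1/2})$ of each other and of a deterministic mean-field critic. Its proof couples the population to independent copies and passes through a chain of intermediate consistency results. In this work, we prove the theorem by one induction on time. The three learners satisfy the same two matrix identities, and the only probabilistic estimate needed is the variance of an average of independent terms. Under the original assumptions, the bound holds in mean square, with the maximum over time inside the expectation. The same induction also proves the accompanying trace-compression theorem under its weaker assumptions.

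## 1 INTRODUCTION

In a mean-field game (MFG), many identical agents interact through the distribution of their states. Policy evaluation usually treats the flow of this distribution as an environment that can be replayed. For systems that allow no replay, Anonymous (2026) proposed two learners that run alongside the population. The Private Population Dutch Trace Algorithm adapts true online TD($\lambda$) (van Seijen & Sutton, 2014) and keeps a trace for each agent. DoubleSWEET draws on expected eligibility traces (van Hasselt et al., 2021) and keeps a trace for each state.

The main guarantee for these learners is Theorem 3 of Anonymous (2026), which compares their parameters with those of a mean-field learner. The only earlier proof we know is in Secs. D.1–D.4 of that paper, and it has four stages. First, a maximal coupling with $N$ independent copies controls the state and transition-pair laws. Second, the compressed and mean-field traces are compared. Third, the compressed and private traces are compared by a different argument. Finally, two separate stability analyses transfer these estimates to the parameters.

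For the state distribution alone, a shorter method is classical: regard each transition as a deterministic map plus a sampling error, and induct on time. Versions of it appear in Le Boudec et al. (2007) and Del Moral & Rio (2011). Arabneydi & Aghdam (2020) and Yardim et al. (2024) use it to obtain the rate $N^{-1/2}$ under Lipschitz assumptions. However, the critics are not functions of the distribution flow, because the traces record which agents moved where. DoubleSWEET also divides by state occupancies, which can be arbitrarily small.

This leads to our question: **Can the classical induction handle both critics at once, with no coupling and no comparison of normalized traces?** It can, because the critic update sees the traces only through two tables: their totals by departure state and their totals by arrival state. The conditional mean of the second table is the first table times the transition matrix, however the traces are shared within a state.

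This work contributes the following:

- **A common recursion.** We show that the private, compressed, and mean-field learners obey the same two division-free identities. The tables themselves come from Anonymous (2026), as credit masses and as the accumulators that implement DoubleSWEET. That paper also derives the mean-field mass recursion and uses conditional variance bounds. Our addition is to close the recursion for all three learners, including their critics.
- **A single induction.** We deduce the parameter consistency theorem in full, and then the trace-compression theorem. The proofs invoke no result from the cited papers.

## 2 Problem Setup

We use the model of Anonymous (2026) and omit the superscript $N$. The state space is $\mathcal X=\{1,\dots,S\}$, the horizon $T\ge1$ is finite, and the policy is fixed. Distributions are row vectors, and $\delta_x$ is the unit row vector at $x$. Agent $i$ has state $X_t^i$, the empirical distribution is $U_t=\frac1N\sum_i\delta_{X_t^i}$, and $\mathcal F_t$ is the population history up to time $t$. For a distribution $u$, let $P_t(u)$ be the stochastic matrix with rows $P_t(\cdot\mid x,u)$, and let $r_t(u)$ be the column vector of rewards $r_t(x,u)$.

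**Assumption A1 (Independent initialization).** The states $X_0^1,\dots,X_0^N$ are iid with law $u_0$.

**Assumption A2 (No common noise).** Given $\mathcal F_t$, the states $X_{t+1}^i$ are independent, with laws $P_t(\cdot\mid X_t^i,U_t)$.

**Assumption A3 (Population regularity).** For all $t<T$, all $x$, and all distributions $u,v$,
$$\|P_t(\cdot\mid x,u)-P_t(\cdot\mid x,v)\|_{\rm TV}\le L_P\|u-v\|_1,\qquad |r_t(x,u)-r_t(x,v)|\le L_r\|u-v\|_1 .$$

The critic is $V_w(t,x)=w^\top\phi_t(x)$, with features $\phi_t(x)\in\mathbb R^d$ for $0\le t\le T$. All learners share the parameters $\alpha>0$ and $\gamma,\lambda\in[0,1]$, and the deterministic initialization $w_{-1}=w_0=w_{\rm init}$. Put $\beta=\gamma\lambda$ and $\gamma_t=\gamma\mathbf 1_{\{t+1<T\}}$. Let $\Phi_t$ be the $d\times S$ matrix with columns $\phi_t(x)$, and set
$$C_t(u)=\Phi_t\operatorname{diag}(u)\Phi_t^\top,\qquad A_t(u)=I_d-\alpha C_t(u).$$
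We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and put $B_\phi=\max_{t,x}\|\phi_t(x)\|$.

## 3 METHODOLOGY

We recall the three learners of Anonymous (2026, Eqs. (D.120)–(D.130)) and then state the results. Both finite-population learners assign a trace $z_t^i\in\mathbb R^d$ to agent $i$, starting from $z_{-1}^i=0$. With $\phi_t^i=\phi_t(X_t^i)$, both update the critic for $0\le t<T$ by
$$w_{t+1}=w_t+\frac\alpha N\sum_{i=1}^N\Big[\big(r_t(X_t^i,U_t)+\gamma_t w_t^\top\phi_{t+1}^i-w_{t-1}^\top\phi_t^i\big)z_t^i-\phi_t^i(\phi_t^i)^\top(w_t-w_{t-1})\Big].\tag{1}$$
They differ only in their traces.

### 3.1 BASE ALGORITHM: PRIVATE POPULATION DUTCH TRACE

The private learner, whose parameter is denoted by $w_t^D$, uses
$$z_t^i=\phi_t^i+\beta A_t(U_t)z_{t-1}^i .\tag{2}$$

### 3.2 THE DOUBLESWEET ALGORITHM

DoubleSWEET, whose parameter is denoted by $w_t^C$, uses $z_t^i=\widehat m_t(X_t^i)/U_t(X_t^i)$. Here $\widehat m_0(x)=U_0(x)\phi_0(x)$ and
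$$\widehat m_t(x)=U_t(x)\phi_t(x)+\beta A_t(U_t)\sum_{y:\,U_{t-1}(y)>0}\Gamma_t(y,x)\frac{\widehat m_{t-1}(y)}{U_{t-1}(y)},$$
where $\Gamma_t(y,x)$ is the fraction of agents with $X_{t-1}^i=y$ and $X_t^i=x$. The sum over $y$ equals $\frac1N\sum_{k:X_t^k=x}z_{t-1}^k$. Dividing by $U_t(x)$ at $x=X_t^i$ therefore gives
$$z_t^i=\frac{1}{|\{k:X_t^k=X_t^i\}|}\sum_{k:\,X_t^k=X_t^i}\big(\phi_t^k+\beta A_t(U_t)z_{t-1}^k\big).\tag{3}$$
In words, DoubleSWEET takes the step (2) and then averages the traces within each state.

### 3.3 Theoretical Analysis

**Mean-Field Learner.** Let $u_{t+1}=u_tP_t(u_t)$. Let $\bar X_t$ be the Markov chain with initial law $u_0$ and transition matrices $P_t(u_t)$, so that $\bar X_t\sim u_t$. Its trace is $\bar e_t=\phi_t(\bar X_t)+\beta A_t(u_t)\bar e_{t-1}$, with $\bar e_{-1}=0$. The mean-field parameter $\bar w_t$ follows
$$\bar w_{t+1}=\bar w_t+\alpha\sum_{x:\,u_t(x)>0}u_t(x)\Big[h_t(x)\,\mathbb E[\bar e_t\mid\bar X_t=x]-\phi_t(x)\phi_t(x)^\top(\bar w_t-\bar w_{t-1})\Big],\tag{4}$$
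where $h_t=r_t(u_t)+\gamma_tP_t(u_t)\Phi_{t+1}^\top\bar w_t-\Phi_t^\top\bar w_{t-1}\in\mathbb R^S$.

**Parameter Level.** The main result compares the three critics.

**Theorem 1 (Parameter Consistency).** *Under A1–A3, there is a finite constant $K_T$, not depending on $N$, such that*
$$\mathbb E\Big[\max_{0\le t\le T}\max\big\{\|w_t^D-\bar w_t\|^2,\ \|w_t^C-\bar w_t\|^2,\ \|w_t^D-w_t^C\|^2\big\}\Big]\le\frac{K_T^2}{N}.\tag{5}$$
*In particular,*
$$\max_{0\le t\le T}\mathbb E\Big[\max\big\{\|w_t^D-\bar w_t\|,\ \|w_t^C-\bar w_t\|,\ \|w_t^D-w_t^C\|\big\}\Big]\le\frac{K_T}{\sqrt N}.\tag{6}$$

Inequality (6) is Theorem 3 of Anonymous (2026), under the same assumptions. We prove it in Appendix B, Sec. B.3.

**Trace Level.** Comparing the two finite-population learners with each other requires less. Let $m_t^{\rm priv}(x)=\frac1N\sum_{i:X_t^i=x}z_t^i$, with the private traces (2).

**Theorem 2 (Consistency of Trace Compression).** *Under A2 alone, there is a finite constant $K_T'$, not depending on $N$, such that*
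$$\max_{0\le t\le T}\mathbb E\sum_{x\in\mathcal X}\|\widehat m_t(x)-m_t^{\rm priv}(x)\|\le\frac{K_T'}{\sqrt N}.\tag{7}$$

This is Theorem 2 of Anonymous (2026). We prove it in Appendix B, Sec. B.4. It is not used in the proof of Theorem 1.

## 4 Conclusion

Averaging traces within a state preserves their total in that state. As a result, the private and compressed learners are two noisy versions of one deterministic recursion, and a single variance bound gives their consistency. As in the original analysis, the state space is finite and the horizon is fixed. We make no claim that the constants are uniform in $T$.

## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## A APPENDIX

**ROADMAP**

- Sec. B.1 derives the identities shared by the three learners.
- Sec. B.2 bounds the sampling error of one transition.
- Secs. B.3 and B.4 prove Theorems 1 and 2.

## B Finite-Population Consistency

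### B.1 Common Recursion Lemma

**Explanation.** In (1), each trace is multiplied by a function of the departure state plus a function of the arrival state. We therefore add up the traces in these two ways.

**Formal construction.** For either finite-population learner, define the $d\times S$ matrices
$$M_t=\frac1N\sum_{i=1}^N z_t^i\,\delta_{X_t^i},\qquad J_t=\frac1N\sum_{i=1}^N z_{t-1}^i\,\delta_{X_t^i},\qquad 0\le t\le T.$$
Note that $J_0=0$. For the mean-field learner, define
$$m_t=\mathbb E[\bar e_t\,\delta_{\bar X_t}],\qquad j_0=0,\qquad j_{t+1}=m_tP_t(u_t).$$

**Lemma 1 (Common Recursion).** *Both finite-population learners satisfy, for $t\le T$ and $t<T$ respectively,*
$$M_t=\Phi_t\operatorname{diag}(U_t)+\beta A_t(U_t)J_t,\tag{B.1}$$
$$w_{t+1}=w_t+\alpha\Big[M_t\big(r_t(U_t)-\Phi_t^\top w_{t-1}\big)+\gamma_tJ_{t+1}\Phi_{t+1}^\top w_t-C_t(U_t)(w_t-w_{t-1})\Big].\tag{B.2}$$
*The mean-field learner satisfies the same identities with $(u,m,j,\bar w)$ in place of $(U,M,J,w)$.*

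*Proof.* Multiplying (2) on the right by $\delta_{X_t^i}$ and averaging over $i$ gives (B.1) for the private learner. The additional averaging in (3) preserves the total trace in each state, so (B.1) also holds for DoubleSWEET. For any column vector $f\in\mathbb R^S$,
$$M_tf=\frac1N\sum_i f(X_t^i)z_t^i,\qquad J_{t+1}f=\frac1N\sum_i f(X_{t+1}^i)z_t^i .$$
Together with $C_t(U_t)=\frac1N\sum_i\phi_t^i(\phi_t^i)^\top$, these turn (1) into (B.2).

For the mean-field learner, $\bar e_{t-1}$ is a function of $\bar X_0,\dots,\bar X_{t-1}$. For $t\ge1$, the Markov property therefore gives $\mathbb E[\bar e_{t-1}\delta_{\bar X_t}]=m_{t-1}P_{t-1}(u_{t-1})=j_t$. At $t=0$, this expectation and $j_0$ both vanish. Multiplying the recursion for $\bar e_t$ by $\delta_{\bar X_t}$ and taking expectations now gives (B.1). The sum in (4) equals $m_th_t-C_t(u_t)(\bar w_t-\bar w_{t-1})$. Expanding $h_t$ and using $m_tP_t(u_t)=j_{t+1}$ gives (B.2). □

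### B.2 One-Step Sampling Lemma

**Explanation.** In the mean-field system, $u_{t+1}=u_tP_t(u_t)$ and $j_{t+1}=m_tP_t(u_t)$. The finite population obeys the same equations up to errors of order $N^{-1/2}$.

**Formal construction.** For random matrices or vectors $Y,Y'$ indexed by $N$, write $Y\approx Y'$ if there is a constant $K$ such that, for every $N$,
$$\|Y\|,\|Y'\|\le K\ \text{ almost surely},\qquad \big(\mathbb E\|Y-Y'\|^2\big)^{1/2}\le K/\sqrt N .$$
Thus $Y\approx Y$ whenever $Y$ is bounded uniformly in $N$. The relation has three further properties, none of which requires independence.

- It is symmetric, and it is transitive and preserved by sums, by the triangle inequality in $L^2$.
- It is preserved by products, because $YZ-Y'Z'=(Y-Y')Z+Y'(Z-Z')$ and all factors are bounded.
- If $U\approx u$ are distributions and $F$ is Lipschitz on the simplex, hence also bounded there, then $F(U)\approx F(u)$.

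**Lemma 2 (One-Step Sampling).** *Under A2, both finite-population learners satisfy*
$$U_{t+1}\approx U_tP_t(U_t),\qquad J_{t+1}\approx M_tP_t(U_t),\qquad 0\le t<T.$$
*Under A1, $U_0\approx u_0$.*

*Proof.* The traces $z_t^i$ are $\mathcal F_t$-measurable. We have $\|\beta A_t(U_t)\|\le1+\alpha B_\phi^2$, and averaging does not increase the largest norm. Hence both (2) and (3) give
$$\|z_t^i\|\le B:=B_\phi\sum_{k=0}^T(1+\alpha B_\phi^2)^k .$$
Each of $J_{t+1}$ and $M_tP_t(U_t)$ is an average of matrices $z_t^ip^i$, with $p^i$ a probability row vector, so each has norm at most $B$. Their difference is
$$J_{t+1}-M_tP_t(U_t)=\frac1N\sum_i z_t^i\,\xi^i,\qquad \xi^i=\delta_{X_{t+1}^i}-\delta_{X_t^i}P_t(U_t).$$
Given $\mathcal F_t$, the $\xi^i$ are independent by A2. Each is a random unit vector minus its conditional mean, so it is centered and $\mathbb E[\|\xi^i\|^2\mid\mathcal F_t]\le1$. The cross terms therefore vanish in the Frobenius norm, which dominates the operator norm:
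$$\mathbb E\Big\|\frac1N\sum_i z_t^i\xi^i\Big\|_F^2=\frac1{N^2}\sum_i\mathbb E\big[\|z_t^i\|^2\|\xi^i\|^2\big]\le\frac{B^2}{N}.$$
This proves $J_{t+1}\approx M_tP_t(U_t)$. Replacing $z_t^i$ by the scalar $1$ proves $U_{t+1}\approx U_tP_t(U_t)$. Under A1, the same computation with $\xi^i=\delta_{X_0^i}-u_0$ and no conditioning proves $U_0\approx u_0$. □

### B.3 Parameter Consistency Theorem 1

*Proof.* Fix either finite-population learner. We show by induction on $t\le T$ that
$$U_t\approx u_t,\qquad J_t\approx j_t,\qquad w_t\approx\bar w_t,\qquad w_{t-1}\approx\bar w_{t-1}.\tag{B.3}$$
At $t=0$, this follows from Lemma 2 and the common initialization. Suppose that it holds at some $t<T$.

**Step 1: coefficients.** The maps $\operatorname{diag}$, $C_t$, and $A_t$ are affine, and $P_t$ and $r_t$ are Lipschitz by A3. Hence $F(U_t)\approx F(u_t)$ for each of these five maps $F$. By (B.1), $M_t\approx m_t$.

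**Step 2: transition.** By Lemma 2 and Step 1,
$$U_{t+1}\approx U_tP_t(U_t)\approx u_tP_t(u_t)=u_{t+1},\qquad J_{t+1}\approx M_tP_t(U_t)\approx m_tP_t(u_t)=j_{t+1}.$$

**Step 3: critic.** The right side of (B.2) is a sum of products, and every factor is now related by $\approx$ to its mean-field counterpart. Hence $w_{t+1}\approx\bar w_{t+1}$, which completes the induction.

Thus $w_t^D\approx\bar w_t\approx w_t^C$ for all $t\le T$. Each of the $3(T+1)$ squared gaps in (5) therefore has expectation at most a constant times $1/N$. Bounding their maximum by their sum gives (5), and Jensen's inequality gives (6). □

**Remark 1.** *Boundedness is part of the relation $\approx$, so the induction also bounds the critics. It needs no separate stability estimate, no restriction on the step size, and no lower bound on occupancies. The constant $K_T$ depends only on $T$, $S$, $\alpha$, $B_\phi$, $L_P$, $L_r$, $\sup|r_t(x,u)|$, and $\|w_{\rm init}\|$.*

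### B.4 Trace-Compression Consistency Theorem 2

*Proof.* We run the induction between the two finite-population learners, marked by superscripts $C$ and $D$. They share the bounded matrices $\operatorname{diag}(U_t)$, $A_t(U_t)$, and $P_t(U_t)$, so neither A1 nor A3 is needed.

We have $J_0^C=J_0^D=0$. If $J_t^C\approx J_t^D$, then $M_t^C\approx M_t^D$ by (B.1). For $t<T$, Lemma 2 then gives
$$J_{t+1}^C\approx M_t^CP_t(U_t)\approx M_t^DP_t(U_t)\approx J_{t+1}^D .$$
Hence $M_t^C\approx M_t^D$ for all $t\le T$. The columns of these two matrices are $\widehat m_t(x)$ and $m_t^{\rm priv}(x)$, respectively. The sum in (7) is therefore at most $S\|M_t^C-M_t^D\|$, and (7) follows. □
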